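# Strictly Trivial Equivalents of Max-Sum Problems Beyond Acyclicity and Supermodularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Franc and Savchynskyy (2008) proved that an acyclic or supermodular max-sum problem with a unique solution has a strictly trivial equivalent. This reduces learning to a small system of linear inequalities. We determine how far their theorem extends when some pairs of objects carry supermodular functions and the remaining pairs are unrestricted. We introduce the *supermodular width*, which equals 2 in both of their cases, and show that at width $k$ a unique solution is certified by a strictly trivial equivalent on sets of $k$ objects. Our main contribution is a converse, valid for every graph and already for three labels: sets of $k$ objects do not suffice once the width exceeds a fixed polynomial in $k$. Moreover, any linear system that certifies optimality then needs at least $2^k$ inequalities. Unless FPT = W[1], bounded width is also the exact condition for polynomial-time classification with arbitrary label sets.

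**Keywords:** max-sum classifier, strictly trivial equivalent, supermodularity, Sherali–Adams relaxation, graph minors

## 1. Introduction

Consider a finite graph $(\mathcal T,\mathcal E)$ whose vertices are called *objects*, and an ordered label set $\mathcal Y=\{0,\dots,L-1\}$. Given observations $\mathbf x$, a *max-sum classifier* returns a labeling $\mathbf y\in\mathcal Y^{\mathcal T}$ that maximizes

$$F(\mathbf y)=\sum_{t\in\mathcal T}q_t(y_t,x_t)+\sum_{\{t,t'\}\in\mathcal E}g_{tt'}(y_t,y_{t'}).\tag{1}$$

We call this maximization a *max-sum problem* $P$. A function $g$ is *supermodular* if $g(a,b)+g(a',b')\ge g(a,b')+g(a',b)$ whenever $a>a'$ and $b>b'$.

Learning asks for qualities $(\mathbf q,\mathbf g)$ under which each training labeling beats exponentially many competitors. The task becomes small if $F$ can be rewritten so that the training labeling is the only maximizer of every single term. Such a rewriting is a *strictly trivial equivalent*. Theorem 3 of Franc and Savchynskyy (2008) guarantees one when the solution is unique and either the graph is acyclic or all functions $g_{tt'}$ are supermodular.

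One unrestricted pair on a cycle can violate both hypotheses. This article asks where unrestricted pairs can be placed if a result of this kind is to remain true.

### 1.1 Existing Approaches to Exact Relaxations

Trivial equivalents are dual certificates for a linear programming (LP) relaxation. The relaxation is exact for acyclic problems (Schlesinger, 1976) and for supermodular problems (Schlesinger and Flach, 2000). Terms on up to $k$ objects give the relaxation of *order* $k$ in the hierarchy of Sherali and Adams (1990).

One line of work restricts only the structure. Order $k$ is exact if the treewidth is below $k$ (Wainwright and Jordan, 2004). Carbonnel et al. (2022) characterized the required order for unrestricted functions and label sets. For unrestricted functions, bounded treewidth also characterizes the tractable classes of graphs unless FPT = W[1] (Grohe et al., 2001).

A second line restricts only the functions. Here exactness has been characterized both for the basic relaxation (Kolmogorov et al., 2015) and for bounded order (Thapper and Živný, 2017).

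The results closest to ours combine both restrictions, for two labels and order at most three. Weller et al. (2016) showed that order three is exact if every block becomes supermodular after deleting one object and reordering labels. Weller (2016) characterized, by forbidden signed minors, the sign patterns for which order three is always exact. Rowland et al. (2017) showed that the treewidth condition is not necessary for two labels. On the algorithmic side, Ganian et al. (2017) combined treewidth with tractable constraint languages.

Li et al. (2016) proved hardness of planar problems with three labels by means of crossing gadgets. Their reduction may put arbitrary functions anywhere in the graph. In our setting, the region in which crossings take place may be entirely supermodular.

### 1.2 Contributions

- We extend the theorem of Franc and Savchynskyy from supermodular width 2 to every width, for any number of labels. We prove that, from three labels on, the width determines the required order up to a polynomial (Theorem 1). To our knowledge, no earlier characterization of such mixed problems covers all orders.
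- We show that a grid with three labels can simulate any problem with two labels even if all pairs outside its top row are supermodular (Theorem 3). Such grids are the only obstruction to small width (Theorem 2).
- We show that large width also rules out small linear systems of any other form (Theorem 4). Unless FPT = W[1], it rules out polynomial-time algorithms as well (Theorem 5).

The positive half of Theorem 1 combines two known tools: threshold rounding (Lovász, 1983; Chekuri et al., 2001) and gluing along a junction tree. Most of the new work is in the converse.

### 1.3 Structure of the Article

Section 2 defines the classes of problems and states the main theorem. Section 3 treats problems of large width. Section 4 derives consequences for learning and classification, and Section 5 concludes. The longer proofs are in Appendices A–C.

## 2. Classes of Max-Sum Problems

We write $[\![\cdot]\!]$ for the indicator of a statement and $\mathbf y_C$ for the restriction of $\mathbf y$ to $C\subseteq\mathcal T$.

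### 2.1 Problems with a Strictly Trivial Equivalent of Order k

Fix $k\ge2$. A *cluster* is a nonempty set of at most $k$ objects. Put $\theta_{\{t\}}=q_t(\cdot,x_t)$, put $\theta_{\{t,t'\}}=g_{tt'}$ for $\{t,t'\}\in\mathcal E$, and put $\theta_C=0$ for all other clusters. Given *potentials* $\varphi_{CD}\colon\mathcal Y^D\to\mathbb R$ for clusters $D\subsetneq C$, define

$$\theta^{\varphi}_C(\mathbf y_C)=\theta_C(\mathbf y_C)+\sum_{D\subsetneq C}\varphi_{CD}(\mathbf y_D)-\sum_{D\supsetneq C}\varphi_{DC}(\mathbf y_C).\tag{2}$$

The potentials cancel in the sum, so $\sum_C\theta_C^\varphi(\mathbf y_C)=F(\mathbf y)$.

**Definition 1** *The problem $P$ has a* trivial equivalent of order $k$ *if there are $\varphi$ and $\mathbf y^*$ such that $\mathbf y^*_C$ maximizes $\theta_C^\varphi$ for every cluster $C$. The equivalent is* strictly trivial *if all these maximizers are unique.*

In a trivial equivalent we have $\sum_C\max\theta^\varphi_C=\max F$. Hence *every* optimal labeling maximizes every term.

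For $k=2$, having a strictly trivial equivalent means the same as in Franc and Savchynskyy (2008). Our only extra terms belong to non-neighbouring pairs. Each is a sum of two unary potentials, which can be returned to the objects without destroying strictness. Conversely, such terms are made strict by the potentials $-\varepsilon[\![y_t\ne y_t^*]\!]$ with small $\varepsilon>0$.

A *relaxed labeling* $\beta$ consists of probability distributions $\beta_C$ on $\mathcal Y^C$, one for each cluster, such that $\beta_D$ is the marginal of $\beta_C$ whenever $D\subset C$. LP duality gives

$$U_k(P):=\min_\varphi\sum_C\max\theta_C^\varphi=\max_\beta\sum_C\mathbb E_{\beta_C}\theta_C\;\ge\;\max F.\tag{3}$$

A trivial equivalent of order $k$ exists exactly when $U_k(P)=\max F$.

### 2.2 Problems of Bounded Supermodular Width

A *marked graph* is a triple $G=(\mathcal T,\mathcal E,\mathcal Z)$, where $\mathcal Z\subseteq\mathcal E$ is the set of *free pairs*. A problem, or its function $F$, is *admissible* for $G$ if $g_{tt'}$ is supermodular for every pair in $\mathcal E\setminus\mathcal Z$. Unary qualities are never restricted. Admissible functions are closed under sums and positive multiples.

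Recall that a *tree decomposition* assigns a bag $B_s\subseteq\mathcal T$ to each node $s$ of a tree. Every pair of $\mathcal E$ must lie in a bag, and the bags containing any given object must form a nonempty subtree.

**Definition 2** *A $k$-decomposition of $G$ is a tree decomposition together with sets $A_s\subseteq B_s$ such that for every node $s$:*

1. *$|B_s|\le k$ or $|A_s|\le k-2$;*
2. *no free pair lies inside $B_s\setminus A_s$;*
3. *$|(B_s\cap B_{s'})\setminus A_s|\le1$ for every node $s'$ adjacent to $s$.*

*The* supermodular width $w(G)$ *is the least $k\ge2$ for which a $k$-decomposition exists.*

This definition is modelled on bipartite treewidth; see Jaffke et al. (2023), who trace it to Demaine, Hajiaghayi and Kawarabayashi and to Tazari.

Taking $A_s=B_s$ shows that a graph of treewidth below $k$ has width at most $k$. In particular, acyclic graphs have width 2. If $\mathcal Z=\emptyset$, one bag with $A_s=\emptyset$ again gives width 2.

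For a mixed example, take a chain of class variables with free transitions, and join each variable by free pairs to all pixels of its own supermodular image. The width is at most 3. Yet neither the treewidth nor the number of objects needed to cover $\mathcal Z$ is bounded.

**Theorem 1** *There is an absolute constant $\kappa$ such that the following holds for every marked graph $G$ and every $k\ge2$.*

*(a) If $w(G)\le k$, then every admissible problem has a trivial equivalent of order $k$. If its solution is unique, it has a strictly trivial equivalent of order $k$.*

*(b) If $w(G)>k^\kappa$, then for every $L\ge3$ some admissible problem with $L$ labels and a unique solution has no trivial equivalent of order $k$.*

Part (a) is proved in Appendix A, and part (b) in Section 3. The case $k=2$ of part (a) contains Theorem 3 of Franc and Savchynskyy (2008).

The proof of (a) allows every bag to use its own order on the labels of each object. In that form, the case $k=3$ also extends the block theorem of Weller et al. (2016) to any number of labels.

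## 3. Max-Sum Problems of Large Width

We first find one fixed pattern in every marked graph of large width. We then show that this pattern can simulate arbitrary max-sum problems.

### 3.1 Crowned Grids

A *model* of a graph $H$ in $G$ assigns disjoint connected *branch sets* of objects to the vertices of $H$. To each edge of $H$ it assigns a pair of $\mathcal E$ joining the two corresponding branch sets.

**Definition 3** *The* crowned grid *of size $N$ is the $N\times N$ grid whose free pairs are the $N-1$ edges of its top row. A marked graph* contains *it if there is a model in which these edges are represented by free pairs.*

**Theorem 2** *There is a polynomial $p$ such that every marked graph of width greater than $p(N)$ contains the crowned grid of size $N$.*

The proof is in Appendix C. Jaffke et al. (2023) report a related grid theorem for group-labelled graphs, due to Campbell, Gollin, Hendrey and Wiederrecht. We give a direct argument that yields the polynomial bound needed here.

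**Theorem 3** *Let $m,n\ge2$ and $\Xi=\{0,\dots,n-1\}$. Assume that $L\ge n^2$, or that $n=2$ and $L\ge3$. Let $G$ contain the crowned grid of size $4m^2$. Then there is an injective map $\lambda\colon\Xi^m\to\mathcal Y^{\mathcal T}$ with two properties.*

1. *Each label $\lambda_t(\xi)$ depends on at most two coordinates of $\xi$.*
2. *For every function $\rho(\xi)=\sum_{i<j}\rho_{ij}(\xi_i,\xi_j)$ there is an admissible $F$ with $F(\lambda(\xi))=\rho(\xi)$ for all $\xi$, all of whose maximizers lie in the image of $\lambda$.*

*Given the model and integer tables $\rho_{ij}$, such an $F$ with integer qualities can be computed in time polynomial in $L$ and the size of these data.*

The proof is in Appendix B. Taking for $\rho$ the size of a cut shows that admissible problems on crowned grids are NP-hard with three labels.

### 3.2 Lower Bound on the Order

**Lemma 1** *Suppose that a non-optimal labeling $\mathbf y^0$ agrees on each cluster with some optimal labeling. Then a change of the unary qualities gives a problem with a unique solution and no trivial equivalent of order $k$.*

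**Proof** In a trivial equivalent, every optimal labeling maximizes every term. Then so does $\mathbf y^0$, which would make it optimal. Hence $U_k(P)>\max F$. By (3), both sides are continuous in the qualities. A small generic change of the unary qualities therefore preserves the inequality and makes the solution unique. ■

**Proof of Theorem 1(b)** Choose $\kappa$ so that $k^\kappa\ge p(4(2k+1)^2)$ for all $k\ge2$. By Theorem 2, we can apply Theorem 3 with $n=2$, $m=2k+1$ and

$$\rho(\xi)=-(\xi_1+\dots+\xi_m-1)^2.$$

The optimal labelings are the images of the $m$ unit vectors, and $\lambda(\mathbf 0)$ is not optimal. The labels of a cluster depend on at most $2k<m$ coordinates. If coordinate $i$ is not among them, then $\lambda(\mathbf 0)$ agrees on the cluster with the image of the $i$-th unit vector. Lemma 1 completes the proof. ■

The order in part (a) cannot be lowered in general. For $k\ge3$, take the complete graph on $k$ objects with all pairs free and two labels. Lemma 1 applied to $-(\sum_ty_t-1)^2$ shows that order $k-1$ fails.

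## 4. Learning and Classification

### 4.1 Learning from a Consistent Training Set

Let $(\mathbf x^j,\mathbf y^j)$, $j\in\mathcal J$, be a training set. Let $\theta^j_C$ denote the terms (2) for the observations $\mathbf x^j$ and potentials $\varphi^j$. Consider the system

$$\theta_C^{j}(\mathbf y^j_C)\ge\theta_C^{j}(\mathbf y_C)+1,\qquad j\in\mathcal J,\quad C\text{ a cluster},\quad\mathbf y_C\ne\mathbf y_C^j.\tag{4}$$

It is linear in $\mathbf q$, $\mathbf g$ and the potentials, and it has $O(|\mathcal J|(|\mathcal T|L)^k)$ inequalities.

**Corollary 1** *Suppose that some classifier, admissible for a marking of width at most $k$, has $\mathbf y^j$ as its unique response to $\mathbf x^j$ for every $j$. Then (4) is feasible. Every solution of (4) gives a classifier with the same unique responses.*

**Proof** Theorem 1(a) gives the strict inequalities, and scaling makes each gap at least 1. For the second claim, sum the terms over all clusters. ■

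For fixed $k$, learning therefore takes polynomial time. The learner needs to know neither the marking nor the decomposition.

### 4.2 Other Systems of Linear Inequalities

Let $\mathcal K(\mathbf y^*)$ be the cone of admissible problems for which $\mathbf y^*$ is optimal, each problem being viewed as its vector of unary and pairwise qualities. By Theorem 1(a), this cone is a projection of a polyhedron with $O((|\mathcal T|L)^{w(G)})$ inequalities. No other choice of auxiliary variables avoids the dependence on the width.

**Theorem 4** *Let $L\ge3$, $k\ge2$ and $w(G)>k^\kappa$. For some labeling $\mathbf y^*$, every polyhedron that projects linearly onto $\mathcal K(\mathbf y^*)$ needs at least $2^k$ inequalities.*

**Proof** We use the covering method of Yannakakis (1991) with the matrix of Fiorini et al. (2015). Consider pairs $(a,b)$ of subsets of a $d$-element set. Kaibel and Weltge (2015) proved that at least $(3/2)^d$ product sets are needed to cover all disjoint pairs without covering a pair with $|a\cap b|=1$.

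Apply Theorem 3 with $n=2$ and $m=2k+1$, and put $\mathbf y^*=\lambda(\mathbf 0)$. For $a\subseteq\{1,\dots,2k\}$, let $F^a$ simulate $-(\sum_{i\in a}\xi_i-\xi_m)^2$. Then $F^a\in\mathcal K(\mathbf y^*)$. For $b\subseteq\{1,\dots,2k\}$, let $\xi^b$ be the indicator vector of $b\cup\{m\}$. The linear form $\ell_b(F)=F(\mathbf y^*)-F(\lambda(\xi^b))$ is nonnegative on $\mathcal K(\mathbf y^*)$, and

$$\ell_b(F^a)=(|a\cap b|-1)^2.$$

Let a polyhedron $Q$ project onto the cone, and choose a preimage $z^a\in Q$ of each $F^a$. The points of $Q$ whose image satisfies $\ell_b=0$ form a face $Q_b$. It is nonempty because the cone contains 0.

To each inequality of $Q$ assign the product set of those $(a,b)$ for which it is slack at $z^a$ and tight on all of $Q_b$. These sets cover exactly the pairs with $z^a\notin Q_b$, that is, those with $|a\cap b|\ne1$. Their number is thus at least $(3/2)^{2k}\ge2^k$. ■

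### 4.3 Arbitrary Algorithms

**Theorem 5** *Let $\mathcal G$ be a recursively enumerable class of marked graphs. Consider the admissible problems on its members that have a unique solution, with the label set and rational qualities given in the input. Statements (i) and (ii) below are equivalent, and they imply (iii). If* FPT $\ne$ W[1], *all three are equivalent.*

*(i) The class $\mathcal G$ has bounded supermodular width.*

*(ii) For some $k$, all these problems have a strictly trivial equivalent of order $k$.*

*(iii) These problems can be solved in polynomial time.*

**Proof** Theorem 1 gives the equivalence of (i) and (ii), since the perturbation in Lemma 1 can be chosen rational. Under (ii), the only optimal relaxed labeling is concentrated on the solution. Solving (3) therefore gives (iii).

Suppose that (iii) holds and the width is unbounded. Following the scheme of Grohe et al. (2001), we decide whether a graph $H$ on $\Xi=\{0,\dots,n-1\}$ has a clique of size $m$. Enumerate $\mathcal G$ until exhaustive search finds a model of the crowned grid of size $4m^2$. By Theorem 2 the search stops, after a time depending only on $m$.

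Apply Theorem 3 with $L=n^2$ and with $\rho_{ij}$ the adjacency indicator of $H$. Then $\max F=\binom m2$ exactly when the clique exists. Number the objects from 0 and replace $F$ by $L^{|\mathcal T|}F+\sum_tL^ty_t$. This function is admissible and has a unique maximizer, which also maximizes $F$.

By (iii), the clique problem is solved in time $f(m)\,n^{O(1)}$ for a computable $f$. Since it is W[1]-complete (Downey and Fellows, 1995), FPT = W[1]. ■

## 5. Conclusions

Acyclic and supermodular problems both have supermodular width 2. At every width, a unique solution is certified by a strictly trivial equivalent of that order. From three labels on, a fixed positive power of the width is also a lower bound on the order. Thus, among classes defined by the positions of their free pairs, the theorem of Franc and Savchynskyy extends at bounded order exactly to those of bounded width.

The lower bounds concern the worst admissible problem on a marked graph, and individual problems may be easier. The exponent $\kappa$ is large, and we have not tried to optimize it. We leave open whether Theorem 1(b) holds for two labels.

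## Appendix A.

Here we prove Theorem 1(a). The main step turns a relaxed labeling into a distribution on labelings.

**Lemma 2** *Let $w(G)\le k$, let $P$ be admissible, and let $\beta$ be a relaxed labeling of order $k$. Then there is a distribution $\mu$ on $\mathcal Y^{\mathcal T}$ with $\mathbb E_\mu F\ge\sum_C\mathbb E_{\beta_C}\theta_C$.*

**Proof** Fix a $k$-decomposition and a node $s$, and write $A=A_s$ and $B=B_s$. By condition 1, the set $A\cup\{t,t'\}$ is a cluster for all $t,t'\in B$.

Define a distribution $\mu_s$ on $\mathcal Y^B$ as follows. Draw $\mathbf y_A$ from $\beta_A$; nothing is drawn if $A=\emptyset$. For $t\in B\setminus A$, let $\pi_t(c)$ be the probability of $y_t\ge c$ given $\mathbf y_A$ under $\beta_{A\cup\{t\}}$. Draw one uniform $\omega\in(0,1)$, and let each $y_t$ be the largest $c$ with $\pi_t(c)\ge\omega$. Then

$$\mu_s\text{ has the marginal }\beta_{A\cup\{t\}}\text{ for every }t\in B.\tag{5}$$

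Consider a pair $\{t,t'\}\in\mathcal E$ inside $B$. If it meets $A$, its expected quality is preserved by (5). Otherwise $g_{tt'}$ is supermodular by condition 2. Summing its mixed second differences gives

$$g_{tt'}(y,y')=u(y)+u'(y')+\sum_{c,c'\ge1}d_{cc'}[\![y\ge c]\!][\![y'\ge c']\!],\qquad d_{cc'}\ge0,$$

with unary functions $u,u'$. Given $\mathbf y_A$, the event $\{y_t\ge c,\ y_{t'}\ge c'\}$ has probability $\min(\pi_t(c),\pi_{t'}(c'))$ under $\mu_s$. Under $\beta_{A\cup\{t,t'\}}$, its conditional probability is at most this minimum. Hence $\mathbb E_{\mu_s}g_{tt'}\ge\mathbb E_{\beta_{\{t,t'\}}}g_{tt'}$.

By condition 3 and (5), the distributions of adjacent bags have the same marginal on their intersection, namely the one prescribed by $\beta$. Root the tree and sample each bag conditionally on its intersection with its parent. This gives a distribution $\mu$ with all the marginals $\mu_s$. Every term of $F$ lies in a bag, so no term loses expected quality. ■

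**Proof of Theorem 1(a)** Lemma 2 and (3) give $U_k(P)=\max F$. Thus every admissible problem has a trivial equivalent of order $k$.

Let $\mathbf y^*$ be the unique solution of $P$, and put $\delta_t(y_t)=\gamma[\![y_t\ne y_t^*]\!]$. For small $\gamma>0$, the labeling $\mathbf y^*$ also maximizes

$$\tilde F=F+\sum_C\sum_{t\in C}\delta_t.$$

Absorb the added terms into the unary qualities. Then $\tilde F$ is admissible, so it has a trivial equivalent with potentials $\tilde\varphi$ and terms $\tilde\theta_C^{\tilde\varphi}$. All these terms are maximized by $\mathbf y^*$.

Put $\varphi_{C\{t\}}=\tilde\varphi_{C\{t\}}-\delta_t$ for $|C|\ge2$ and $t\in C$, and keep the other potentials. Substitution in (2) gives

$$\theta_C^\varphi=\tilde\theta_C^{\tilde\varphi}-\sum_{t\in C}\delta_t$$

for every cluster, including the singletons. Hence $\mathbf y^*_C$ is the only maximizer of $\theta^\varphi_C$. ■

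## Appendix B.

Here we prove Theorem 3. One variable is moved across another by adding the two and then subtracting, as in the classical crossover for planar circuits (Goldschlager, 1977).

Supermodularity causes two difficulties. It permits only nondecreasing gates, and each gate leaves an unwanted interaction between its inputs. We overcome both by letting the top row supply many alternating copies of each variable $\xi_i$ and of its reverse $\bar\xi_i=n-1-\xi_i$. A crossing uses up at most three copies.

Until the last step we work in the crowned grid itself. A *signal* is a function $\Xi^m\to\mathcal Y$. Let $S$ be a set of objects carrying signals $\lambda_t$, $t\in S$.

- The signals are *enforced* by an admissible function $F_S\le0$ of $\mathbf y_S$ if its zeros are exactly the labelings $\lambda_S(\xi)$, $\xi\in\Xi^m$.
- A function $\sigma(\xi)$ is *available* if some admissible function $F'$ of $\mathbf y_S$ satisfies $F'(\lambda_S(\xi))=\sigma(\xi)$ for all $\xi$.

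Available functions remain available when $S$ grows. Every function of a single signal is available, as a unary quality.

We repeatedly use the following *scaling step*. For large $M$, the function $MF_S+F'$ equals $F'$ on the zeros of $F_S$, and is below $\min F'$ elsewhere. With integer qualities, it suffices that $M$ exceed the sum of the ranges of the terms of $F'$.

**Lemma 3** *Suppose that one neighbouring pair in $S$ carries $(\xi_i,\xi_j)$ and another carries $(\xi_i,\bar\xi_j)$. Then every function $\sigma(\xi_i,\xi_j)$ is available.*

**Proof** Extend $\sigma$ by zero to $\mathcal Y^2$, and let $M=4\max|\sigma|$. Put $\sigma(y,y')+Myy'$ on the first pair and $My(y'-n+1)$ on the second. Both functions are supermodular. On the signals they sum to $\sigma+M\xi_i\xi_j-M\xi_i\xi_j=\sigma$. ■

**Lemma 4** *Let the signals on $S$ be enforced. Let $t\notin S$ have neighbours $s,s'\in S$, possibly equal, such that every function of $(\lambda_s,\lambda_{s'})$ is available. Let $\phi\colon\mathcal Y^2\to\mathcal Y$ be nondecreasing in both arguments. Then the signals on $S\cup\{t\}$, with $\lambda_t=\phi(\lambda_s,\lambda_{s'})$, can be enforced.*

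**Proof** Let $\tau_c(a)$ be the least $b$ with $\phi(a,b)\ge c$, or $L$ if there is none. It is nonincreasing in $a$. Put

$$H(a,b,y)=\sum_{c=1}^{L-1}[\![y\ge c]\!]\,\bigl(2b-2\tau_c(a)+1\bigr).$$

A product of nondecreasing functions of two different labels is supermodular, so $H(y_s,y_{s'},y_t)$ is admissible. The factor in parentheses is positive for $c\le\phi(a,b)$ and negative otherwise. Hence the unique maximizer in $y$ is $\phi(a,b)$.

By assumption, some admissible function $F''$ of $\mathbf y_S$ equals $-\max_yH(\lambda_s,\lambda_{s'},y)$ on the signals. On the zeros of $F_S$ we then have $H+F''\le0$, with equality exactly when $y_t=\phi(y_s,y_{s'})$. Apply the scaling step to $F'=H+F''$. ■

We call an application of Lemma 4 a *gate*. A gate with one input, such as copying a neighbour's signal, is always allowed.

**Proof of Theorem 3** Split the columns into $m$ consecutive *bundles* of $4m$ columns each. In the top row, bundle $i$ carries $\xi_i,\bar\xi_i,\xi_i,\dots$. These signals are enforced by the functions $-(y_t+y_{t'}-n+1)^2$ on the free pairs inside the bundles. They make $\lambda$ injective.

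We fill the other rows from top to bottom, and each row from left to right. In the formula of a gate, $a$ is the label of the left neighbour and $b$ that of the upper neighbour. Values are truncated to $[0,L-1]$, which preserves monotonicity.

Initially all columns are *live*. A live column copies its signal downwards unless stated otherwise. The live columns of a bundle will always be consecutive.

For $i=1,\dots,m-1$, select a live column of bundle $i$ that carries $u=\xi_i$, and declare all columns of this bundle dead. Then move $u$ across the bundles $j=i+1,\dots,m$ in turn, as follows. Let $l,\dots,r$ be the live columns of bundle $j$. Write $x=\xi_j$, and let $e_c\in\{x,\bar x\}$ be the signal of column $c$.

**The first two rows of a crossing.** In the first row, copy $u$ down, and then to the right through dead columns as far as column $l-1$. In the second row, copy it down in column $l-1$, and then into column $l$. Now $u$ neighbours $e_l$ in the first row and $e_{l+1}=\bar e_l$ in the second. By Lemma 3, every function of $(\xi_i,\xi_j)$ is available. All remaining gates of the crossing have inputs that depend only on $(\xi_i,\xi_j)$, so Lemma 4 applies to them.

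**Completion when $L\ge n^2$.** The third row carries $u$ in column $l$, the signal $ne_c+u$ for $l<c<r$, and $u$ in column $r$. The gates are:

- $a+nb$ in column $l+1$;
- $a+2nb-n(n-1)$ in the columns $l+1<c<r$;
- $a+nb-n(n-1)$ in column $r$.

The last two formulas are correct because there $a=n(n-1-b)+u$. The fourth row restores $e_c=\lfloor b/n\rfloor$ for $l<c<r$ and copies $u$ in column $r$. Columns $l$ and $r$ become dead.

**Completion when $n=2$ and $L=3$.** We send $xu$ and $\bar xu$ separately. For $z\in\{x,\bar x\}$, define the three-valued signals

$$\langle z\rangle_z=z+zu,\qquad\langle\bar z\rangle_z=2\bar z+zu.$$

Rows three to six of the crossing carry the following signals.

| Row | Column $l$ | Columns $l<c<r-1$ | Column $r-1$ | Column $r$ |
|---|---|---|---|---|
| 3 | $u$ | $\langle e_c\rangle_x$ | $\langle e_{r-1}\rangle_x$ | $xu$ |
| 4 | $u$ | $e_c$ | $e_{r-1}$ | $xu$ |
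| 5 | $u$ | $\langle e_c\rangle_{\bar x}$ | $\bar xu$ | $u$ |
| 6 | unused | $e_c$ | unused | $u$ |

Row 3 uses the gates below with $z=x$, and row 5 uses them with $z=\bar x$.

| Left signal $a$ | Upper signal $b$ | Gate | Output |
|---|---|---|---|
| $u$ | $z$ | $b(1+a)$ | $z+zu$ |
| $u$ | $\bar z$ | $\max(a,2b)$ | $2\bar z+zu$ |
| $2\bar z+zu$ | $z$ | $a+3b-2$ | $z+zu$ |
| $z+zu$ | $\bar z$ | $a+3b-1$ | $2\bar z+zu$ |
| $2\bar z+zu$ | $z$ | $a+2b-2$ | $zu$ |
| $z+zu$ | $\bar z$ | $a+b-1$ | $zu$ |

All these gates are nondecreasing, and their outputs follow from $z+\bar z=1$. Column $r$ of row 5 uses the gate $a+b$, which gives $\bar xu+xu=u$. Rows 4 and 6 recover $z$ from $\langle z\rangle_z$ by $[\![b\ge1]\!]$, and $\bar z$ from $\langle\bar z\rangle_z$ by $[\![b\ge2]\!]$. The other entries are copies. Columns $l$, $r-1$ and $r$ become dead.

**Size of the construction.** Each bundle is crossed at most $m-1$ times. Until it is declared dead, it therefore has at least $4m-3(m-1)\ge5$ live columns, enough for all the steps above. At most $1+6\binom m2\le4m^2$ rows are used. Every signal depends on at most two coordinates.

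Each pair $i<j$ has had a crossing, so every $\rho_{ij}$ is available. One more scaling step gives an admissible function on the used objects that equals $\rho$ on the signals and has no other maximizers.

**Transfer to $G$.** Move each pairwise quality to the pair that represents its edge. Move each unary quality to any object of its branch set. The result is admissible for $G$.

Take the sum of $-(y_t-y_{t'})^2$ over the neighbouring pairs inside each used branch set, and of $-y_t$ over all objects outside these sets. This sum is admissible and nonpositive. It vanishes exactly when the labeling is constant on each used branch set and zero elsewhere. A last scaling step with this sum gives $F$, and $\lambda$ extends accordingly.

For integer $\rho$, all qualities are integers. There are $O(m^4)$ scaling steps, each with a factor of polynomial bit length. Thus the construction takes polynomial time. ■

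## Appendix C.

Here we prove Theorem 2. We first state two known results and then prove three auxiliary lemmas.

A *separation* is a pair $(S,S')$ of sets with union $\mathcal T$ and no edge between $S\setminus S'$ and $S'\setminus S$. Its *order* is $|S\cap S'|$. A *tangle* of order $h$ declares one side of each separation of order below $h$ *small*, so that the subgraphs induced by three small sides never cover the graph. A *row* of a grid model means the union of the branch sets of that row.

**Theorem 6** (Robertson and Seymour, 1991; Chekuri and Chuzhoy, 2016; Kawarabayashi et al., 2020) *There is a polynomial $p_0$ with the following property. For every tangle of order at least $p_0(r)$, there is a model of the $r\times r$ grid no row of which lies in the small side of a separation of order below $r$.*

The first reference gives the statement without a polynomial bound. The second gives a polynomial grid theorem for treewidth, and the third transfers such bounds to tangles.

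**Theorem 7** (Marx et al., 2017; a special case of statement 2.1 in arXiv:1307.8138) *Let $R$ be a set of $d\ge1$ vertices, and let a model of the $6d^2\times6d^2$ grid be given. Suppose that no separation $(S,S')$ of order below $d$ has $R\subseteq S$ and a row inside $S'$. Then there is a model of the $d\times d$ grid in which every branch set of the top row contains a vertex of $R$.*

Fix $N\ge2$. Put $\nu=4N^3$ and $d=2\nu$, and let $h$ be the least integer that is at least both $6\nu$ and $p_0(6d^2)$.

Let $\mathcal N(C)$ denote the set of objects outside $C$ that have a neighbour in $C$. Since $|C\cup\mathcal N(C)|$ is a coverage function of $C$, we have

$$|\mathcal N(C\cap D)|+|\mathcal N(C\cup D)|\le|\mathcal N(C)|+|\mathcal N(D)|.\tag{6}$$

Let $W$ be a set of $3h$ objects. A set is *heavy* if it contains more than $2h$ objects of $W$. Any two heavy sets meet. Call $W$ *linked* if, whenever $|X|<h$, the graph $G-X$ has a heavy component, denoted by $\Gamma(X)$. For linked $W$,

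$$C\text{ heavy},\quad\mathcal N(C)\subseteq X,\quad|X|<h\quad\Longrightarrow\quad\Gamma(X)\subseteq C,\tag{7}$$

because $\Gamma(X)$ is connected, meets $C$ and avoids $\mathcal N(C)$.

A matching of free pairs, with set of ends $R$, is *attached* if every heavy set $C$ disjoint from $R$ satisfies $|\mathcal N(C)|\ge|R|$. The empty matching is attached.

**Lemma 5** *If $W$ is linked and some matching of $\nu$ free pairs is attached, then $G$ contains the crowned grid of size $N$.*

**Proof** For a separation $(S,S')$ of order below $h$, declare small the side that is disjoint from $\Gamma(S\cap S')$. A small side has fewer than $h$ objects of $W$, so this defines a tangle. Theorem 6 gives a model of the $6d^2\times6d^2$ grid.

Let $R$ be the set of ends of the matching. Suppose that $(S,S')$ has order below $d$ and $R\subseteq S$. If $S$ were small, then $\Gamma(S\cap S')$ would be a heavy set disjoint from $R$ with fewer than $d$ neighbours. So $S'$ is small and contains no row. Theorem 7 now gives a $d\times d$ model with exactly one object of $R$ in each top branch set.

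The matching pairs up the positions of the top row. View each pair as an interval of positions. We shall obtain positions

$$a_1<b_1<a_2<\dots<a_N<b_N$$

such that a free pair joins the top branch sets at $a_i$ and $b_i$. If $N$ of the intervals are disjoint, we take their ends.

Otherwise, fewer than $N$ positions meet all the intervals, so at least $4N^2$ intervals share a position. Among these, all left ends precede all right ends. By the Erdős–Szekeres theorem, they include intervals $[a'_i,b'_i]$, $i=1,\dots,2N$, with increasing left ends and monotone right ends.

Put $a_i=a'_{2i-1}$ and $b_i=a'_{2i}$. Merge the top branch sets between $b'_{2i-1}$ and $b'_{2i}$, inclusive, into the one at $b_i$. The merged set is connected through the matching pair at $a'_{2i}$. The merged segments are disjoint by monotonicity, and they lie to the right of $b_N$. The matching pair at $a'_{2i-1}$ now joins the branch sets at $a_i$ and $b_i$, as required.

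Finally, put $b_0=a_1$ and $a_0=0$. For the $i$-th top object of the crowned grid, unite the top branch sets in positions $b_{i-1},\dots,a_i$. In each of the next $N-1$ rows, unite those in positions $a_{i-1}+1,\dots,a_i$. The columns $a_i$ supply the vertical edges, the lower rows supply their own horizontal edges, and the free pairs supply the top edges. ■

**Lemma 6** *Let $W$ be linked, and suppose that no matching of $\nu$ free pairs is attached. Then there is a set $X$ with $|X|\le h-6$ such that every free pair is disjoint from $\Gamma(X\cup\{v\})$ for some object $v$.*

**Proof** Choose a largest attached matching among those with fewer than $\nu$ pairs. Let $R$ be its set of ends, and put $s=|R|\le2\nu-2$. Let $C$ be an inclusion-minimal heavy set disjoint from $R$ with $|\mathcal N(C)|\le s$. Such a set exists because $\Gamma(R)$ meets these requirements. Since the matching is attached, $|\mathcal N(C)|=s$.

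If two heavy sets have at most $s+1$ neighbours each, then their intersection is heavy. This follows from (7), as $2s+2<h$.

Let $\mathcal D$ be the family of inclusion-minimal heavy sets $D\subseteq C$ with $|\mathcal N(D)|\le s+1$. For distinct $D,D'\in\mathcal D$, minimality gives $|\mathcal N(D\cap D')|\ge s+2$. By (6), $|\mathcal N(D\cup D')|\le s$, and hence $D\cup D'=C$. It follows that $\mathcal N(C)\subseteq\mathcal N(D)\cup\mathcal N(D')$. Thus the sets $\mathcal N(C)\setminus\mathcal N(D)$, $D\in\mathcal D$, are pairwise disjoint.

Let $X$ be the union of $\mathcal N(C)$ and of all those $\mathcal N(D)$, $D\in\mathcal D$, that do not contain $\mathcal N(C)$. Each such $D$ satisfies

$$|\mathcal N(D)\setminus\mathcal N(C)|\le1+|\mathcal N(C)\setminus\mathcal N(D)|\le2\,|\mathcal N(C)\setminus\mathcal N(D)|.$$

Hence $|X|\le3s\le h-6$. Moreover, every $D\in\mathcal D$ has at most one neighbour outside $X$.

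Let $e$ be a free pair. If an end of $e$ lies outside $C$, let $v$ be the other end. By (7), the set $\Gamma(X\cup\{v\})$ lies in $C\setminus\{v\}$, so it avoids $e$.

If $e\subseteq C$, then adding $e$ gives a matching that is not attached. So some heavy set $C'$ avoids $R\cup e$ and has $|\mathcal N(C')|\le s+1$. The set $C\cup C'$ is heavy and avoids $R$, so it has at least $s$ neighbours. By (6), the heavy set $C\cap C'$ has at most $s+1$ neighbours. It therefore contains some $D\in\mathcal D$. Choose $v$ with $\mathcal N(D)\subseteq X\cup\{v\}$. Then $\Gamma(X\cup\{v\})\subseteq D$ by (7), and $D$ avoids $e$. ■

**Lemma 7** *Suppose that $G$ does not contain the crowned grid of size $N$, and let $|W|=3h$. Then there are sets $W\subseteq A\subseteq B$ such that:*

1. *$|A|\le4h$, and no free pair lies inside $B\setminus A$;*
2. *every component $C$ of $G-B$ has $|\mathcal N(C)|<3h$ and $|\mathcal N(C)\setminus A|\le1$.*

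**Proof** If $W$ is not linked, choose $X$ with $|X|<h$ such that $G-X$ has no heavy component. Put $A=B=W\cup X$. A component of $G-B$ lies in a component $C'$ of $G-X$, so its neighbours lie in $X\cup(W\cap C')$. There are fewer than $3h$ of them.

Now let $W$ be linked. Lemmas 5 and 6 provide a set $X$. For a block $K$ of the connected graph $\Gamma(X)$, every component of $G-(X\cup K)$ has at most one neighbour in $K$.

We claim that for some block $K$, none of these components is heavy. Otherwise, choose $K$ whose heavy component $C$ is smallest. Then $C\subseteq\Gamma(X)$, so $C$ has exactly one neighbour $v$ in $K$. Let $K'$ be the block containing an edge from $v$ to $C$. The heavy component of $G-(X\cup K')$ meets $C$ and avoids $\mathcal N(C)\subseteq X\cup\{v\}$. It thus lies in $C\setminus K'$, contrary to the choice of $K$.

Fix a block $K$ as in the claim. Suppose that it contains a free pair $e$, and take $v$ from Lemma 6. The set $K\setminus\{v\}$ is connected and contains an end of $e$, so it avoids $\Gamma(X\cup\{v\})$. The latter set then lies in a component of $G-(X\cup K)$. That component is heavy, which is a contradiction. So $K$ contains no free pair.

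Put $A=W\cup X$ and $B=A\cup K$. A component of $G-B$ lies in a component $C'$ of $G-(X\cup K)$. Its neighbours lie in $X\cup(W\cap C')$, except for at most one object of $K$. Their number is at most $(h-6)+2h+1<3h$. ■

**Proof of Theorem 2** Suppose that $G$ does not contain the crowned grid of size $N$. Then neither do its induced subgraphs. We use the standard recursion for tree decompositions to prove the following by induction on $|\mathcal T|$: for every $W$ with $|W|\le3h$, there is a $(4h+2)$-decomposition with $W\subseteq A_s$ at some node $s$, called the root.

If $|\mathcal T|\le3h$, use one bag with $A_s=B_s=\mathcal T$. Otherwise, enlarge $W$ to size $3h$, and take the sets $A,B$ of Lemma 7 for the root.

For each component $C$ of $G-B$, the subgraph induced by $C\cup\mathcal N(C)$ has fewer objects than $G$, because $|\mathcal N(C)|<3h\le|B|$. By induction, it has a decomposition with $\mathcal N(C)\subseteq A_s$ at its root $s$. Join this root to the new one.

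The result is a tree decomposition of $G$. Two newly joined bags intersect in $\mathcal N(C)$. This set lies within $A_s$ at the child and has at most one object outside $A$ at the parent. Thus all conditions of Definition 2 hold. Hence $w(G)\le4h+2$, which is bounded by a polynomial in $N$. ■
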